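# A Short Proof of the Violation Law for Mixed-Integer Random Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider optimization problems with $n$ continuous variables, $d$ integer variables and $N\ge (n+1)2^d$ independently drawn convex constraints. Calafiore, Lyons and Fagiano showed that, if the problem is almost surely feasible, uniquely solvable and fully supported, then the tail of its violation probability is exactly a binomial sum. We derive this theorem from a one-step symmetry argument, applied once to the program and once to a sample of uniform numbers. When full support holds at all sample sizes from $N$ on, the proof uses no Helly-type theorem, no reconstruction of the solution from its support constraints and no beta integral. For domains consisting of the mixed-integer points of a compact convex set, we add two complements that do use the mixed-integer Helly theorem. First, full support at the single size $N$ suffices. Second, without full support the binomial sum remains an upper bound.

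## I. INTRODUCTION

A common way to handle uncertain constraints in optimization is to draw $N$ of them at random and to enforce only those. The reliability of the resulting decision is measured by its *violation probability*, the chance that it fails a further independent constraint. For continuous random convex programs (RCPs) this quantity was first bounded in [1]. Its exact law for fully supported problems was found in [2], and the theory was developed further in [3]. Calafiore, Lyons and Fagiano [4, Theorem 3] stated the exact law for *mixed-integer random convex programs* (MI-RCPs).

The proof in [4] bounds the number of support constraints by a Helly-type theorem and splits the sample space according to which constraints are the support constraints. It uses the fact that these constraints alone reproduce the solution, solves a moment problem for an auxiliary distribution, and evaluates an incomplete beta integral. The shortest later argument that we know is Calafiore's [5, Theorem 4.1 and Corollaries 4.4, 4.5], which computes the moments directly and recognizes those of a beta law. It rests on two structural axioms. For optimization problems these are verified in [5, Proposition 5.2], under the hypothesis that the support constraints reproduce the solution, which must be established separately.

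In this paper we show that this structural layer can be dropped. We keep from [2], [5] the idea of identifying the law by its moments, but delete the constraints one at a time, so that only the *number* of support constraints matters. The same computation applies to an order statistic of uniform variables, whose tail is a binomial sum by inspection.

The deletion step is an instance of backwards analysis [6], and is closely related to the sampling lemma of [7] and to the identity [8, Eq. (8)]. The analogy with order statistics is also known [5, Section 5.1]. Our contribution is the observation that these two ideas suffice for the whole theorem.

We also prove the inequality for problems that are not fully supported, which is stated in [4, Corollary 2] with a pointer to a refinement technique of [3]. It needs an argument of its own, since knowing only that a given number of constraints determines the solution does not imply the corresponding binomial bound [8]. Weaker bounds follow from [8] and [9]. We are not aware of an earlier complete proof of the stated bound when integer variables are present.

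Section II fixes the deterministic notation. Section III-A contains the short proof, and Section III-B shows that one sample size suffices in its hypothesis. Section IV, which is not needed for either result, treats problems without full support. Conclusions are drawn in Section V.

## II. MIXED-INTEGER CONVEX CONSTRAINT SETS

Throughout, $n+d\ge1$, $[m]:=\{1,\dots,m\}$, and
$$M:=\mathbb R^n\times\mathbb Z^d,\qquad h:=(n+1)2^d,\qquad \zeta:=h-1 .$$
Given a compact domain $\Omega\subset M$ and convex functions $f_j:\mathbb R^{n+d}\to\mathbb R$ indexed by a finite set $K$, consider
$$\mathrm P[K]:\quad \min_{x\in\Omega}\ c^\top x\quad\text{s.t. } f_j(x)\le0,\ j\in K .$$
We write $J^*(K)$ for the optimal value, which is $+\infty$ if the problem is infeasible and is attained otherwise. Adding constraints cannot decrease it.

*Definition 1 (Support Constraints):* An index $j\in K$ is a *support constraint* if $J^*(K\setminus\{j\})<J^*(K)$. A feasible problem is *fully supported* if it has exactly $\zeta$ support constraints.

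The rest of this section is used only from Section III-B on.

*Definition 2:* The domain is *$M$-convex* if $\Omega=Q\cap M$ for a compact convex set $Q$. In this case we write $C_j:=\{x\in Q: f_j(x)\le0\}$.

This property is used implicitly in [4], where the point supplied by the following Helly-type theorem is taken to lie in $\Omega$.

*Fact 1 ([10], [11]):* If finitely many convex subsets of $\mathbb R^{n+d}$ have no common point in $M$, then some subfamily of at most $h$ of them has no common point in $M$.

## III. MIXED-INTEGER RANDOM CONVEX PROGRAMS

Let $\delta^{(1)},\delta^{(2)},\dots$ be independent samples from a probability measure $\mathbb P$ on $\Delta$, and let $\Pr$ denote their joint law. Let $f(x,\delta)$ be convex in $x$, and put $f_j:=f(\cdot,\delta^{(j)})$. The MI-RCP formed by the first $m$ constraints is denoted by $\mathrm P_m$, and its optimal value by $J_m$. As usual, the quantities considered are assumed measurable.

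*Definition 3 (Violation Probability):* If $x^*$ is the optimal solution of $\mathrm P_N$, its violation probability is
$$V^*:=\mathbb P\{\delta\in\Delta: f(x^*,\delta)>0\}.$$

*Assumption 1:* With probability one,

1) $\mathrm P_N$ is feasible;
2) $\mathrm P_N$ has a unique optimal solution;
3) $\mathrm P_m$ is fully supported for every $m\ge N$.

In [4] full support is assumed without naming a range of sample sizes, and the moment argument there uses it at all sizes. Proposition 1 below covers the reading in which it is assumed only for $m=N$.

### A. Main Result

*Theorem 1 ([4, Theorem 3]):* Let $N\ge h$ and let Assumption 1 hold. Then, for $\epsilon\in(0,1]$,
$$\Pr\{V^*>\epsilon\}=\Phi(\epsilon;h-2,N):=\sum_{j=0}^{h-2}\binom Nj\epsilon^j(1-\epsilon)^{N-j}. \tag{1}$$

*Proof:* Fix $L>N$ and let $A_m$ be the event $\{J_m=J_L\}$. Let $N<m\le L$. Since $J_{m-1}\le J_m\le J_L$,
$$A_{m-1}=A_m\cap\{m\text{ is not a support constraint of }\mathrm P_m\}.$$
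The event $A_m$ is invariant under permutations of the first $m$ samples, and exactly $\zeta$ of these samples are support constraints of $\mathrm P_m$. By symmetry, $\Pr A_{m-1}=(1-\zeta/m)\Pr A_m$. By uniqueness, $A_N$ occurs exactly when $x^*$ satisfies constraints $N+1,\dots,L$. As $\Pr A_L=1$, we obtain
$$\mathbb E\,(1-V^*)^{L-N}=\Pr A_N=\prod_{m=N+1}^{L}\Big(1-\frac{\zeta}{m}\Big). \tag{2}$$

Now let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $Z_m$ be the $\zeta$-th smallest of $U_1,\dots,U_m$. The recursion applies unchanged with $-Z_m$ in place of $J_m$: this quantity is symmetric in the first $m$ samples, is nondecreasing in $m$, and is almost surely changed by exactly $\zeta$ of the $m$ single deletions. Moreover, almost surely, $Z_N=Z_L$ exactly when $U_{N+1},\dots,U_L$ all exceed $Z_N$. Hence $\mathbb E\,(1-Z_N)^{L-N}$ also equals the product in (2).

Since $L$ was arbitrary, the $[0,1]$-valued variables $1-V^*$ and $1-Z_N$ have the same moments. By the Weierstrass approximation theorem they have the same law. Finally, $Z_N>\epsilon$ means that at most $\zeta-1=h-2$ of $U_1,\dots,U_N$ lie in $[0,\epsilon]$, and this has probability $\Phi(\epsilon;h-2,N)$. ∎

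*Remark 1:* The proof uses neither convexity nor the particular value of $h$. It applies to any sampled minimization problem with attained minima that satisfies Assumption 1 with some fixed number $\zeta\in\{1,\dots,N\}$ of support constraints, and gives the tail $\Phi(\epsilon;\zeta-1,N)$.

### B. Full Support at One Sample Size

*Proposition 1:* Let $\Omega$ be $M$-convex and $N\ge h$. If $\mathrm P_N$ is almost surely feasible, uniquely solvable and fully supported, then Assumption 1 holds, and hence so does (1).

*Proof:* Almost surely, every $N$ of the sampled constraints form a problem with these three properties. Let $m\ge N$. Since $N\ge h$, Fact 1 shows that $\mathrm P_m$ is feasible.

Apply Fact 1 to $C_1,\dots,C_m$ and the halfspace $\{x:c^\top x<J_m\}$. The resulting subfamily must contain the halfspace. After adding indices if necessary, we get $B\subset[m]$ with $|B|=\zeta$ and $J^*(B)=J_m$. Enlarging $B$ to $N$ indices shows that $\mathrm P_m$ has a unique solution. No index outside $B$ is a support constraint, so it remains to show, for $m>N$, that almost surely every index in $B$ is one.

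Otherwise, by symmetry, the equalities
$$J^*([\zeta-1]\cup\{m\})=J_m=J_{m-1} \tag{3}$$
hold with positive probability. Given the first $m-1$ samples, let $G$ be the set of values of $\delta^{(m)}$ for which (3) holds, and put $q:=N-\zeta+1\ge2$. With probability $\mathbb E\,\mathbb P(G)^q>0$, the $q$ samples numbered $m,\dots,m+q-1$ all lie in $G$.

On this event the unique solution of $\mathrm P_{m-1}$ satisfies these $q$ constraints. Together with constraints $1,\dots,\zeta-1$, they therefore form a problem with $N$ constraints and value at most $J_{m-1}$. If one of the $q$ is deleted, another remains, so by (3) the value is still at least $J_{m-1}$. This problem thus has at most $\zeta-1$ support constraints, a contradiction. ∎

## IV. PROBLEMS THAT ARE NOT FULLY SUPPORTED

In this section we prove that the right-hand side of (1) remains an upper bound without full support. Remark 2 explains why this case matters. For sets $B\subset T$, the *interval* with *base* $B$ and *top* $T$ is $[B,T]:=\{S:B\subset S\subset T\}$. We will partition the subsets of a constraint family into intervals with small bases, on each of which the solution is constant.

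For abstract optimization problems, such a partition may require bases larger than the dimension of the problem [12]. Our construction uses convexity. It combines a lexicographic sweep, as in [13], with the idea of Bell [14] and Scarf [15] of relaxing a constraint until it meets a new point.

### A. Partitions into Intervals

Given a convex function $g:\mathbb R^{n+d}\to\mathbb R$, order the points $x$ lexicographically by $(g(x),x_1,\dots,x_{n+d})$, and denote this order by $\prec$. Every nonempty compact set has a first point. Each set $\{x:x\prec y\}$ is convex. Indeed, at a proper convex combination of two of its points $g$ is at most $g(y)$, with equality only if both points have value $g(y)$, and in that case the coordinates decide.

Let $D$ and $C_i$, $i\in K$, be compact convex sets, with $K$ finite. Put $C_S:=\bigcap_{i\in S}C_i$ and $C_\emptyset:=\mathbb R^{n+d}$. For $S\subset K$, let $y_S$ be the first point of $D\cap C_S\cap M$ whenever this set is nonempty.

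Fix one of these points $y$, and put $K_y:=\{i\in K:y\in C_i\}$. If a set $D'\subset\{x:x\prec y\}$ contains all the points $y_S$ that precede $y$, then
$$\{S:y_S=y\}=\{S\subset K_y: D\cap D'\cap C_S\cap M=\emptyset\}. \tag{4}$$
The inclusion from left to right is immediate. Conversely, if $S\subset K_y$, then $y_S$ exists and either equals $y$ or lies in $D'$.

*Lemma 1:* Let $r\ge1$, let $K$ be finite, and let $D_1,\dots,D_r$ and $C_i$, $i\in K$, be compact convex sets. Suppose that $z_1,\dots,z_r\in M$ lie in every $C_i$, and that $z_j\in D_k$ if and only if $j\ne k$. Put $D:=D_1\cap\dots\cap D_r$. Then
$$\mathcal F:=\{S\subset K: D\cap C_S\cap M=\emptyset\}$$
is a disjoint union, possibly empty, of intervals whose bases have at most $h-r$ elements.

*Proof:* We use induction on $|K|$, for all $r$ simultaneously. If $K=\emptyset$, then $\mathcal F$ is empty or equals $[\emptyset,\emptyset]$. In the latter case $D_1,\dots,D_r$ have no common point in $M$, while every proper subfamily has one. Fact 1 gives $r\le h$, as required.

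Now pick $\ell\in K$ and put $K':=K\setminus\{\ell\}$. Partition the members of $\mathcal F$ contained in $K'$ by induction, and add $\ell$ to every top. The members of $\mathcal F$ not yet covered are the sets $S\cup\{\ell\}$, $S\subset K'$, for which $D\cap C_S\cap M$ is nonempty but misses $C_\ell$. Define the points $y_S$, $S\subset K'$, using the distance to $C_\ell$ as $g$. The sets $S$ in question are then exactly those with $y_S\notin C_\ell$.

Fix such a value $y\notin C_\ell$. Let $D_{r+1}$ be the convex hull of $C_\ell$ and the finitely many points $y_S\prec y$. It is compact and all its points precede $y$, so (4) holds with index set $K'$ and $D'=D_{r+1}$. Put $z_{r+1}:=y$. Then $z_{r+1}\in D\setminus D_{r+1}$ and $z_1,\dots,z_r\in C_\ell\subset D_{r+1}$, so the hypotheses of the lemma hold for $r+1$ and the index set $K'_y$.

By induction, $\{S\subset K':y_S=y\}$ splits into intervals with bases of at most $h-r-1$ elements. Add $\ell$ to their bases and tops. Doing this for each $y$ completes the partition. ∎

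### B. The Binomial Bound

*Theorem 2 (stated in [4, Corollary 2]):* Let $\Omega$ be $M$-convex, let $N\ge h$, and let $\mathrm P_N$ be almost surely feasible and uniquely solvable. Then, for $\epsilon\in(0,1]$,
$$\Pr\{V^*>\epsilon\}\le\Phi(\epsilon;h-2,N).$$

*Proof:* Fix $m>N$ and the first $m$ samples. By Fact 1, $\mathrm P_m$ is almost surely feasible. Take $D=Q$ and $g(x)=c^\top x$, so that $y_S$ solves $\mathrm P[S]$ for every $S\subset[m]$. For each value $y$, let $D_1\subset Q$ be the convex hull of the points $y_S\prec y$. Identity (4) with $D'=D_1$, and Lemma 1 with $r=1$, $z_1=y$ and index set $K_y$, split $\{S:y_S=y\}$ into intervals with $|B|\le\zeta$.

If $|B|<\zeta$ and $t\in T\setminus B$, split $[B,T]$ into $[B\cup\{t\},T]$ and $[B,T\setminus\{t\}]$. Repeat this as long as possible, and discard the intervals $[B,B]$ with $|B|<\zeta$. The subsets of $[m]$ with at least $\zeta$ elements are now partitioned into intervals with $|B|=\zeta$. For $S\in[B,T]$, the point $y_S=y_T$ violates at most $m-|T|$ of the $m$ constraints.

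We count as in [7], [16]. If $a_v$ is the number of intervals with $m-|T|=v$, then counting the $k$-element subsets gives
$$\sum_{v=0}^{m-k}a_v\binom{m-v-\zeta}{k-\zeta}=\binom mk,\qquad k=m,m-1,\dots,\zeta .$$
These equations determine $a_0,a_1,\dots$ in turn. Hence, for a uniformly chosen $N$-element set $S$, the law of $m-|T|$ is the same for every partition with bases of size $\zeta$.

One such partition groups the sets by their $\zeta$ smallest elements. There $m-|T|=R-\zeta$, where $R$ is the $\zeta$-th smallest element of $S$. Consequently, the fraction of $N$-element sets $S$ for which $y_S$ violates more than $\epsilon m$ constraints is at most the fraction $p_m$ of those having at most $\zeta-1$ elements in $\{1,\dots,\lfloor\epsilon m\rfloor\}$.

Let $W_m$ be the number of the first $m$ constraints that $x^*=y_{[N]}$ violates. Averaging over the samples and using symmetry gives $\Pr\{W_m>\epsilon m\}\le p_m$. As $m\to\infty$, the hypergeometric probability $p_m$ tends to $\Phi(\epsilon;\zeta-1,N)$, while $W_m/m\to V^*$ almost surely by the law of large numbers. Fatou's lemma gives the claim. ∎

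*Remark 2:* On an $M$-convex domain with $d\ge1$ and $N\ge h$, Assumption 1 cannot in fact hold, so Theorem 2 is the statement to use when integer variables are present. If $n=0$, then $V^*$ takes finitely many values, whereas (1) describes a continuous law. If $n\ge1$, then $x^*$ lies in one of finitely many slices $\Omega\cap(\mathbb R^n\times\{z\})$. By Helly's theorem in $\mathbb R^n$, it is the first point of that slice, for $g(x)=c^\top x$, subject to some $n$ of the constraints. A union bound over slices and $n$-element sets gives $\Pr\{V^*>\epsilon\}=O((1-\epsilon)^{N-n})$ as $\epsilon\to1$. The right-hand side of (1) has exact order $(1-\epsilon)^{N-h+2}$, which is larger because $h-2>n$.

## V. CONCLUSIONS

The exact violation law of [4] follows from counting support constraints in one deletion step and comparing the resulting moments with those of an order statistic. Geometry enters only when the full-support hypothesis is weakened. For almost surely feasible and uniquely solvable problems on $M$-convex domains, with $N\ge h$, the mixed-integer Helly theorem shows that full support at one sample size suffices for the equality, and a partition into intervals gives the inequality without full support. We do not claim that this inequality is sharp when integer variables are present.
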